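\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathcal N}
\newcommand{\I}{\mathrm I}
\newcommand{\D}{\mathrm D}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\TV}[1]{\|#1\|_{\mathrm{TV}}}

\title{The Quantum Communication Cost of Distributed Sparse Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much quantum communication helps $m$ machines, each holding classical samples, to estimate the $k$-sparse mean of a $d$-dimensional Gaussian. Braverman, Garg, Ma, Nguyen and Woodruff proved that the minimax error costs $\tilde\Omega(md)$ bits, however small $k$ is. We show that the quantum cost is $\sqrt{mdk}$, up to logarithms and a factor $e^{O(\sqrt{\log(d/k)})}$, once $m\gtrsim\log^2(d/k)$. The lower bound allows any number of rounds, and allows messages to be addressed in superposition. For $\sqrt m\le k$ and $m\le dk$, a protocol with a fixed schedule already matches it.

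We also prove a \emph{quantum distributed data processing inequality} for protocols with a fixed schedule and arbitrary prior entanglement. It implies that such protocols gain at most quadratically along the classical tradeoff between error and communication, for any number of machines. It also shows that $m$-party unique set disjointness on $d$ elements costs $\tilde\Theta(\sqrt{d/m})$ qubits when rounds are unrestricted.
\end{abstract}

\section{Introduction}

When data are spread over many machines, one would like the cost of learning a parameter to reflect its intrinsic dimension. The basic test case is sparse Gaussian mean estimation. Each of $m$ machines has $n$ samples from $\N(\theta,\sigma^2I_d)$, and $\theta$ has at most $k$ nonzero entries. With free communication the best mean-squared loss has order
\[
R^*=\frac{\sigma^2k\log(ed/k)}{nm}.
\]
Building on \cite{ZDJW13,GMN14}, Braverman, Garg, Ma, Nguyen and Woodruff \cite{BGMNW16} proved that loss $R$ requires $\Omega(\sigma^2dk/(nR))$ bits whenever $R$ is well below what one machine can achieve. Loss $O(R^*)$ therefore costs $\tilde\Omega(md)$ bits, essentially as much as in the dense problem. Later work has made the classical picture sharp \cite{ACST20,ACST22}.

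Their proof rests on the cut-paste property of classical transcripts, which quantum protocols lack. This paper finds what is left of the barrier when the data stay classical and the links carry qubits.

We consider two models, defined in Section~\ref{sec:setup}. In an \emph{oblivious} protocol, public coins fix who talks when. This is the usual multiparty quantum model \cite{JRS03,LS22}. In a \emph{routed} protocol, a coordinator chooses whom to address, adaptively and even in superposition, as in \cite{DMP25}. Routed protocols are at least as strong as oblivious ones. Throughout, $\|\theta\|_\infty\le\sigma/\sqrt n$ and $d\ge2k$.

\begin{theorem}[Sparse estimation]\label{thm:main}
\begin{enumerate}
\item[(a)] Loss $O(R^*)$ is achieved by a routed protocol of cost $\tilde O(\sqrt{mdk})$, and by an oblivious protocol of cost $\tilde O\big(m+\sqrt{md(k+\sqrt m)}\big)$. Neither uses prior entanglement.
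\item[(b)] For every $A>0$ there is a constant $K$ with the following property. If $d\ge Kk$ and $m\ge K\log^2(d/k)$, then every routed protocol with loss at most $AR^*$ has cost at least
\[
\frac{\sqrt{mdk}}{\log m}\,e^{-K\sqrt{\log(d/k)}} .
\]
This holds even if each machine shares unlimited entanglement with the coordinator.
\end{enumerate}
\end{theorem}

So sparsity does reduce quantum communication, but by no more than the factor $\sqrt{d/k}$ of Grover search. The main content is the lower bound.

Earlier methods do not reach it. For two parties, Razborov \cite{Raz03} proved the optimal bound for disjointness, and Klauck, \v Spalek and de Wolf \cite{KSW07} proved its direct-product form. The multiparty bounds of Le Gall and Suruga \cite{LS22} come from cutting one player off from the rest. That cannot work here, since the other $m-1$ machines together already know the answer. The round-by-round method of Jain, Radhakrishnan and Sen \cite{JRS03} does handle many parties. However, it loses a factor quadratic in the number of messages, so it stops at $d^{1/3}$ when rounds are unrestricted. For two parties that loss was made nearly linear in \cite{BGKMT15}. Quantum savings for other distributed learning tasks appear in \cite{MS22,GMSM23,GP26}.

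We prove part (b) by adding decoy coordinates to the data and letting their density be a complex number. Our second lower bound technique is a direct replacement for the cut-paste property, and we describe it next.

\subsection{Quantum Distributed Data Processing Inequality}

\noindent{\bf Distributed detection problem: } A bit $v$ is unknown, and the machines hold independent inputs $X_1,\dots,X_m\sim\mu_v$. Let $\Pi_v$ be the law of the output. Classically, \cite{BGMNW16} bound the distance between $\Pi_0$ and $\Pi_1$ by $O(\sqrt{\beta\sum_tI_t})$, provided that $\mu_1/\mu_0$ is bounded. Here $\beta$ is a strong data processing constant, and $I_t$ is the information that message $t$ reveals when $v=0$. It matters that only $v=0$ is charged, because most coordinates of a sparse vector are zero.

For a quantum message, $I_t$ will be a conditional mutual information, again computed at $v=0$; see \eqref{eq:ic}.

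\begin{theorem}[Quantum distributed DPI]\label{thm:dpi}
Let $\mu_0,\mu_1$ be distributions on a finite set with $\mu_0/c\le\mu_1\le c\mu_0$. Every oblivious protocol, with any number of machines and any prior entanglement, satisfies
\[
\TV{\Pi_0-\Pi_1}\le4(c-1)\sum_t\sqrt{I_t}.
\]
\end{theorem}

The factor $c-1$ takes the place of $\sqrt\beta$. The square root has moved inside the sum, which reflects that amplitudes add. In Section~\ref{sec:apps} we deduce that loss $R$ needs $\tilde\Omega(\sqrt{\sigma^2dk/(nR)})$ qubits, the square root of the classical cost.

The classical inequality grew out of work on \emph{unique disjointness}. In this problem $m$ players hold subsets of $[d]$. They must decide whether the sets are pairwise disjoint, or share one common element and are otherwise disjoint. The classical lower bound is $\Omega(d/m)$ \cite{BJKS04,Gro09,Jay09}. Our method determines the quantum cost.

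\begin{theorem}[Unique disjointness]\label{thm:udisj}
Let $2\le m\le d$. Every oblivious protocol for unique disjointness with error at most $1/3$ has cost $\Omega(\sqrt{d/m}/\log m)$, whatever its prior entanglement. Cost $O(\sqrt{d/m}\log d)$ is achievable.
\end{theorem}

For $m=2$ this is Razborov's theorem. We know of no earlier $\Omega(\sqrt d)$ bound under this promise for $m\ge3$.

\begin{remark}
Some gaps remain. For oblivious protocols with $k<\sqrt m$, the two parts of Theorem~\ref{thm:main} differ by a further factor of up to $m^{1/4}$, apart from the additive $m$. Part (b) does not cover entanglement shared among the machines themselves. Theorems~\ref{thm:dpi} and~\ref{thm:udisj} do cover it, but are proved only for oblivious protocols.
\end{remark}

\noindent{\bf Organization of the paper: } Section~\ref{sec:setup} defines the models, and Section~\ref{sec:dpi} proves Theorem~\ref{thm:dpi}. Section~\ref{sec:apps} gives the lower bounds for estimation. The one behind Theorem~\ref{thm:main}(b) is proved in Sections~\ref{sec:product} and~\ref{sec:complex}. Appendix~\ref{app:upper} proves Theorem~\ref{thm:main}(a), Appendix~\ref{app:udisj} proves Theorem~\ref{thm:udisj}, and Appendix~\ref{app:tools} states the standard facts that we use.

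\section{Problem Setup, Notations and Preliminaries}\label{sec:setup}

Logarithms are natural, $\ii=\sqrt{-1}$, and $\tilde O,\tilde\Omega$ hide polylogarithmic factors.

\subsection{The estimation problem}

A machine's sample mean is sufficient for its samples. After rescaling we may therefore take $\sigma^2/n=1$. Machine $i$ then holds one vector $X_i\sim\N(\theta,I_d)$, where $\|\theta\|_0\le k$ and $\|\theta\|_\infty\le1$. The loss of a protocol is $R=\sup_\theta\E\|\hat\theta-\theta\|^2$. We call $(X_{1j},\dots,X_{mj})$ the $j$-th \emph{column} of the data.

\subsection{Quantum protocols}

The machines talk to a coordinator, who has no input and produces the output by a final measurement. Messages between machines can be relayed at twice the cost. Registers are finite-dimensional, and all other measurements are deferred. Thus every local operation is a unitary controlled by the local input. Public coins are free, and the cost is the maximum over the coins.

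\smallskip\noindent{\bf Oblivious protocols: } The public coins fix a list of messages. Message $t$ is a register $C_t$ of $c_t\ge1$ qubits, sent in either direction between the coordinator and machine $i(t)$. The cost is $Q=\sum_tc_t$.

\smallskip\noindent{\bf Routed protocols: } The coordinator has an address register with basis $\ket1,\dots,\ket m$, and a message qubit. In one step, controlled on the address being $i$, a unitary $U_i(x_i)$ acts on this qubit and the memory of machine $i$. Between steps the coordinator applies any unitary to its own registers. The cost $Q$ is the number of steps. A machine can keep a clock in its memory, so an oblivious protocol of cost $Q$ gives a routed protocol of cost $Q$.

\smallskip\noindent{\bf Entanglement: } The work registers start in a pure state $\phi$ that does not depend on the inputs. We call the entanglement \emph{pairwise} if $\phi=\phi_1\otimes\dots\otimes\phi_m$, where $\phi_i$ is shared by machine $i$ and the coordinator.

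\subsection{Information cost}

Fix an oblivious protocol, its public coins, and finitely supported input laws $\pi_1,\dots,\pi_m$. We give machine $i$ its input as $\ket{\pi_i}=\sum_x\sqrt{\pi_i(x)}\ket x\ket x$. The protocol never touches the second copy of $x$. The global state is then always pure.

Let $B_t$ consist of all registers, other than $C_t$, that lie outside machine $i=i(t)$ when message $t$ is sent. Write $\rho^\nu$ for the state at that moment when $\pi_i$ is replaced by $\nu$ and the other laws are kept. With $D$ the quantum relative entropy, put
\[
\D_t(\nu\|\nu')=D(\rho^\nu_{B_tC_t}\|\rho^{\nu'}_{B_tC_t})-D(\rho^\nu_{B_t}\|\rho^{\nu'}_{B_t})\qquad(\nu\ll\nu').
\]
This is nonnegative by monotonicity of $D$. The information cost of message $t$ is
\begin{equation}\label{eq:ic}
I_t=\I(X_i;C_t\mid B_t)=\E_{x\sim\pi_i}\,\D_t(x\|\pi_i),
\end{equation}
where $x$ also denotes a point mass. It is a multiparty variant of the costs studied in \cite{Tou15,KLLR16}. In Theorem~\ref{thm:dpi}, every $\pi_i$ equals $\mu_0$.

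The marginals above are linear in $\nu$. Expanding the definition of $D$ therefore gives, for every mixture $\bar\nu=\sum_ap_a\nu_a\ll\nu'$,
\begin{equation}\label{eq:mix}
\sum_ap_a\D_t(\nu_a\|\nu')=\sum_ap_a\D_t(\nu_a\|\bar\nu)+\D_t(\bar\nu\|\nu').
\end{equation}

\section{Quantum Distributed Data Processing Inequalities}\label{sec:dpi}

The main step compares changing all inputs with changing one input at a time.

\begin{lemma}[Quantum cut-paste]\label{lem:cutpaste}
Let $\pi_i\ll\pi_i'$ for all $i$. Let $\Pi$ and $\Pi'$ be the output laws on inputs drawn from $\prod_i\pi_i$ and $\prod_i\pi_i'$. Then
\[
\TV{\Pi-\Pi'}\le\sum_t\sqrt{\D_t(\pi_{i(t)}\|\pi'_{i(t)})}.
\]
\end{lemma}

As in \cite{JRS03}, each machine will keep a local unitary that imitates a change of its input. In that paper, every update of the unitary is charged for all the information leaked so far. We choose the unitary so that an update is charged only for the current message.

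The choice comes from the next lemma. Its proof adapts the interpolation argument behind the universal recovery map of Junge, Renner, Sutter, Wilde and Winter \cite{JRSWW18}. Powers of a state are taken on its support.

\begin{lemma}\label{lem:purif}
Let $\varphi$ be a unit vector on $ABC$ with marginals $\sigma_{BC},\sigma_B$. Let $\rho_{BC}$ be a state supported inside the support of $\sigma_{BC}$. Put $z=(1+\ii s)/2$, where $s\in\R$ is random with density $\pi/(2\cosh\pi s+2)$. Define
\[
\xi_B=\rho_B^z\sigma_B^{-z}\varphi,\qquad\xi_{BC}=\rho_{BC}^z\sigma_{BC}^{-z}\varphi .
\]
Then $\xi_B$ purifies $\rho_B$, $\xi_{BC}$ purifies $\rho_{BC}$, and
\[
\E_s\|\xi_{BC}-\xi_B\|^2\le D(\rho_{BC}\|\sigma_{BC})-D(\rho_B\|\sigma_B).
\]
\end{lemma}

\begin{proof}
The $B$-marginal of $\xi_B$ is $\rho_B^z\sigma_B^{-z}\sigma_B\sigma_B^{-\bar z}\rho_B^{\bar z}=\rho_B$, because $z+\bar z=1$. The same computation applies to $\xi_{BC}$.

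Write $\Delta$ for the difference of relative entropies. Consider the entire function
\[
g(z)=\tr\big[\sigma_{BC}^z\,\rho_{BC}^{1-z}\,\rho_B^z\,\sigma_B^{-z}\big].
\]
It is bounded on the strip $0\le\re z\le1/2$, and it satisfies $g(0)=1$ and $g'(0)=-\Delta$. On the line $\re z=0$ it is the trace of $\rho_{BC}$ times a contraction, so $|g|\le1$. On the line $\re z=1/2$ it equals $\langle\xi_{BC},\xi_B\rangle$.

Hence the harmonic function $u=1-\re g$ is nonnegative on both lines, and equals $\frac12\|\xi_{BC}-\xi_B\|^2$ on the second. Apply Lemma~\ref{lem:harmonic}(a), divide by $a$, and let $a\to0$. The left side tends to $\Delta/2$, and the right side to $\frac12\E_s\|\xi_{BC}-\xi_B\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cutpaste}]
Fix $z=(1+\ii s)/2$. At any moment of the protocol, let $\psi$ and $\psi'$ be the global states under the two product laws. Let $\varphi_i$ be the global state when only machine $i$ has its primed law. Let $\rho_i,\sigma_i$ be the marginals of $\psi,\varphi_i$ outside machine $i$. Since $\pi_i\ll\pi_i'$, the support of $\rho_i$ lies in that of $\sigma_i$.

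Both $\psi$ and $\rho_i^z\sigma_i^{-z}\varphi_i$ purify $\rho_i$. So there is a unitary $V_i$ on the registers of machine $i$ with
\begin{equation}\label{eq:V}
V_i\psi=\rho_i^z\sigma_i^{-z}\varphi_i .
\end{equation}
We maintain such unitaries and follow the error $e=\|\psi'-(V_1\otimes\dots\otimes V_m)\psi\|$.

\emph{At the start,} $\rho_i=\sigma_i$, so the right side of \eqref{eq:V} is $\varphi_i$. Let $V_i$ act on the input registers and send $\ket{\pi_i}$ to $\ket{\pi_i'}$. Then $e=0$.

\emph{When a party applies a local unitary $U$,} the vectors $\psi$, $\psi'$ and all right sides of \eqref{eq:V} are multiplied by $U$. If the party is machine $i$, replace $V_i$ by $UV_iU^\dagger$. Keep the other unitaries. This preserves \eqref{eq:V} and leaves $e$ unchanged.

\emph{When message $t$ is sent,} no state changes. The outside of machine $i=i(t)$ switches between $B_t$ and $B_tC_t$, and the outside of every other machine stays the same. So only $V_i$ must be replaced. The other unitaries act on registers disjoint from those of both the old and the new $V_i$. Hence $e$ grows by at most
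\[
\|(V_i^{\rm new}-V_i^{\rm old})\psi\|=\|\xi_{B_tC_t}-\xi_{B_t}\|.
\]

At the end, $(\bigotimes_iV_i)\psi$ and $\psi$ have the same marginal on the coordinator's registers. The trace distance of two pure states is at most their Euclidean distance, so $\TV{\Pi-\Pi'}\le e$. Now average over $s$, and use Lemma~\ref{lem:purif} and Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dpi}]
Assume $c>1$. Write $\mu_1=(1-\eps)\mu_0+\eps\nu$ with $\eps=1-1/c$. Then $\nu$ is a distribution and $\nu\le(c+1)\mu_0$. By \eqref{eq:mix},
\[
\D_t(\nu\|\mu_0)\le\E_{x\sim\nu}\D_t(x\|\mu_0)\le(c+1)I_t .
\]
Let $a=\max\{\eps,1/2\}$ and $\bar\nu=(1-a)\mu_0+a\nu$. Applying \eqref{eq:mix} to this mixture with $\nu'=\mu_0$ gives
\[
(1-a)\D_t(\mu_0\|\bar\nu)\le a\D_t(\nu\|\mu_0)\le a(c+1)I_t .
\]

To sample from $\mu_1^m$, select each machine independently with probability $\eps/a$. Give the selected machines inputs from $\bar\nu$, and the others inputs from $\mu_0$. For a fixed selection, only the messages of selected machines contribute in Lemma~\ref{lem:cutpaste}. Averaging over selections,
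\[
\TV{\Pi_0-\Pi_1}\le\frac\eps a\sqrt{\frac{a(c+1)}{1-a}}\,\sum_t\sqrt{I_t}.
\]
The coefficient is $2\eps\sqrt{c+1}$ for $c\le2$ and $\sqrt{c^2-1}$ for $c\ge2$. Both are at most $4(c-1)$.
\end{proof}

The applications need a direct-sum lemma. Suppose that each machine has $d$ input coordinates $X_{ij}$, all independent. Define a protocol $\Pi^j$ whose only input is column $j$, as follows. The other columns are prepared in superposition, with second copies, as part of the prior entanglement. The coordinator holds the second copies of the columns before $j$. The second copies of the columns after $j$ stay with their machines. The parties then run the given protocol. Let $I_t^j$ be the information cost of message $t$ in $\Pi^j$.

\begin{lemma}[Direct sum]\label{lem:sum}
For every $t$, $\sum_jI_t^j\le2c_t$.
\end{lemma}

\begin{proof}
All the protocols $\Pi^j$ have the same global state. In $\Pi^j$, the outside of machine $i=i(t)$ consists of its outside $B_t$ in the given protocol and the copies of $X_{i1},\dots,X_{i,j-1}$. These copies are classical once machine $i$ is traced out. Thus $I_t^j=\I(X_{ij};C_t\mid B_tX_{i1}\dots X_{i,j-1})$. By the chain rule the sum equals $\I(X_i;C_t\mid B_t)\le2c_t\log2$.
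\end{proof}

\section{Applications to Parameter Estimation Problems}\label{sec:apps}

\subsection{The saving is at most quadratic}

\begin{theorem}\label{thm:quadratic}
Consider an oblivious protocol with loss at most $R$, with any number of machines and any prior entanglement. Put $\delta^2=16R/k$ and $\Lambda=\log(16d^2/\delta)$. Suppose that $\delta\le1$ and $\delta^2\Lambda\le1/4$. Then, for some value of the public coins,
\[
Q\ge\sum_t\sqrt{c_t}=\Omega\left(\sqrt{\frac{dk}{R\Lambda}}\right).
\]
\end{theorem}

\begin{proof}
We may assume that $\sum_t\sqrt{c_t}\le d/\delta$ for all coins. Then at most $d/\delta$ machines take part.

We use the embedding of \cite{BGMNW16}. Choose a uniform set $S$ of $k-1$ coordinates and a uniform $j\notin S$. Let $\theta$ equal $\delta$ on $S$, $v\delta$ at $j$, and $0$ elsewhere. By symmetry, $\E(\hat\theta_j-\theta_j)^2$ is at most $R/k$ for $v=1$. For $v=0$ it is at most $R/(d-k+1)\le R/k$. So comparing $\hat\theta_j$ with $\delta/2$ errs with probability at most $1/4$ in each case. On average over $S$, $j$ and the coins, the two output laws are therefore at distance at least $1/2$.

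Next we generate the Gaussians from bits. The densities of $\N(\delta,1)$ and $\N(0,1)$ are $g\cdot(1\pm\tau)$, where $g$ is their average and $\tau(x)=\tanh(\delta(x-\delta/2)/2)$. Put $\eps=\delta\sqrt\Lambda\le1/2$ and $\chi=(\tau/\eps)\mathbf 1_{|\tau|\le\eps}$. Given a bit $y=\pm1$, a machine samples from the density $g\cdot(1+y\chi)$. If $\E y=\pm\eps$, the distance of the result from $g\cdot(1\pm\tau)$ is at most
\[
\Pr_g[|\tau|>\eps]\le\Pr\big[|\N(0,1)|>\tfrac32\sqrt\Lambda\big]\le2e^{-\Lambda}.
\]
Generate all columns outside $S$ in this way, and let the machines sample the columns in $S$ themselves. At most $d^2/\delta$ entries matter, so each output law moves by at most $1/8$. The private sampling can be discretized with arbitrarily small error, since a machine's unitaries range over a compact set.

The two bit laws satisfy the hypothesis of Theorem~\ref{thm:dpi} with $c-1=2\eps/(1-\eps)\le4\eps$. By Lemma~\ref{lem:sum}, $\E_jI_t^j\le4c_t/d$. Hence $1/4\le16\eps\,\E\sum_t\sqrt{4c_t/d}$, which is the claim.
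\end{proof}

By Cauchy--Schwarz, an oblivious protocol with $N$ messages thus needs $\tilde\Omega(dk/(RN))$ qubits.

\subsection{The dependence on sparsity}

At the minimax rate, Theorem~\ref{thm:quadratic} gives $\tilde\Omega(\sqrt{md})$, which accounts for finding one nonzero coordinate. The next theorem accounts for all $k$ of them.

\begin{theorem}\label{thm:product}
Consider a routed protocol with pairwise entanglement and loss at most $k\delta^2/8$. Suppose that
\begin{equation}\label{eq:regime}
m\ge4,\qquad\sqrt m\,\delta^2\le\tfrac1{100},\qquad d/k\ge10^5e^{8\delta\sqrt m}.
\end{equation}
Then its cost satisfies $Q\log m=\Omega\big(\sqrt{mdk}\,e^{-4\delta\sqrt m}\big)$.
\end{theorem}

Theorem~\ref{thm:main}(b) is the case $\delta^2=8A\log(ed/k)/m$. Its hypotheses imply \eqref{eq:regime} when $K$ is large.

\subsection{Lower bound for sparse linear regression}

Suppose that machine $i$ has a design matrix $A_i$ with $\|A_i\|\le\lambda\sqrt n$, and observes $A_i\theta+\N(0,\sigma^2I_n)$.

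\begin{corollary}
Theorems~\ref{thm:quadratic} and~\ref{thm:product} hold for this problem, with the loss measured in units of $\sigma_0^2=\sigma^2/(\lambda^2n)$.
\end{corollary}

\begin{proof}
The reduction of \cite{ZDJW13,BGMNW16} needs no communication, so it applies to quantum protocols. From $X_i\sim\N(\theta,\sigma_0^2I_d)$, machine $i$ forms $A_iX_i+\N(0,\sigma^2I_n-\sigma_0^2A_iA_i^\top)$, which has the required law.
\end{proof}

\section{Direct-product Theorem for Sparse Parameters}\label{sec:product}

This section proves Theorem~\ref{thm:product}. We turn each zero coordinate into a decoy with probability $p$. The success probability of the protocol is then a polynomial $F(p)$. It is at least $1/2$ at $p=0$, and exponentially small once the decoys far outnumber the true coordinates. Such a fast drop forces $F$ to be large somewhere in a complex disc. Comparing a drop with a growth bound goes back to \cite{Raz03,KSW07}. What is new is the growth bound, whose exponent is about $Q/\sqrt m$ rather than $Q$.

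Assume \eqref{eq:regime}, and put
\[
h=\frac1{4\sqrt m},\qquad b=\delta+h\le\frac15,\qquad\mathcal W=\{w\in\C:|w|\le b,\ |\im w|\le h\}.
\]
For $a,v\in\C$ with $\re v>0$, let $\N(a,v)$ be the complex measure on $\R$ with density $(2\pi v)^{-1/2}e^{-(x-a)^2/2v}$. It has total mass $1$. Completing the square gives its $L^1$ norm:
\begin{equation}\label{eq:norm}
\|\N(a,v)\|_1=\sqrt{|v|/\re v}\;e^{(\im a)^2/(2\re v)}.
\end{equation}
A decoy column of strength $w$ has the law
\[
\Gamma_w=\E_{\eta\sim\N(0,1)}\,\N(w\eta,1-w^2)^{\otimes m}.
\]
The variance is chosen so that each single machine sees exactly $\N(0,1)$. For $w\in\mathcal W$, the norm of the integrand is at most $2^me^{\eta^2/16}$ by \eqref{eq:norm}. The same estimate, with slightly worse constants, holds near $\mathcal W$. So $w\mapsto\Gamma_w\in L^1(\R^m)$ is holomorphic there.

For $\theta\in\R^d$ and $w\in\mathcal W^d$, let $\Gamma_{\theta,w}$ be the product over columns $j$ of $\Gamma_{w_j}$, with every entry of column $j$ shifted by $\theta_j$. The growth bound, proved in Section~\ref{sec:complex}, is the following.

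\begin{lemma}[Growth]\label{lem:growth}
Take a routed protocol of cost $Q$ with pairwise entanglement. Let $f(x)$ be the probability that, on data $x$, its output lies in a given set. For all $\theta\in\R^d$ and $w\in\mathcal W^d$,
\[
\Big|\int f\,d\Gamma_{\theta,w}\Big|\le2\exp\Big(\frac{16Q\log m}{\sqrt m}\Big).
\]
\end{lemma}

To use it, we trade a complex density of decoys for a true probability distribution on complex strengths.

\begin{lemma}\label{lem:prior}
Let $p_0=e^{-8\delta\sqrt m}/4$. For every $p\in\C$ with $|p|\le p_0$, there is a random $w\in\mathcal W$ such that $\E\,\Gamma_w=(1-p)\Gamma_0+p\Gamma_\delta$.
\end{lemma}

\begin{proof}
Let $u=\tanh(\delta/h)$ and $r=(1+u)/2$. Draw an angle $\alpha$ whose density with respect to $d\alpha/2\pi$ is
\[
1+2\re\Big(p\sum_{l\ge1}(u/r)^le^{-\ii l\alpha}\Big).
\]
This density is nonnegative, because $2|p|u/(r-u)\le4|p|/(1-u)$ and $1-u\ge e^{-2\delta/h}=4p_0$.

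The point $Z=re^{\ii\alpha}$ has moments $\E Z^l=pu^l$ for $l\ge1$. Hence $\E G(Z)=(1-p)G(0)+pG(u)$ for every $G$ that is holomorphic near the closed disc of radius $r$. The map $z\mapsto h\artanh z$ sends $0$ to $0$ and $u$ to $\delta$. It sends that disc into $\mathcal W$, since $|\im\artanh z|\le\pi/4$ and
\[
|\artanh z|\le\artanh r\le\artanh u+\tfrac12\log3 .
\]
Take $w=h\artanh Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
Form $k$ disjoint blocks of $L=\lfloor d/k\rfloor$ coordinates. In each block independently, choose a uniform coordinate, called its spike. Give it the value $\delta\eta$, where $\eta$ is a standard Gaussian conditioned on $1\le|\eta|\le2$. All other entries of $\theta$ are zero. Let $\mathcal T$ be the law of a spike column.

In each block, guess that the spike is where $|\hat\theta_j|$ is largest. Call the run successful if at least $k/2$ guesses are right. Let $F(p)$ be the success probability when each non-spike column independently has law $(1-p)\Gamma_0+p\Gamma_\delta$. This is a polynomial in $p$, and we estimate it in three places.

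\emph{At $p=0$.} The input is legal. A wrong guess contributes at least $\delta^2/2$ to the squared error, so the expected number of wrong guesses is at most $k/4$. By Markov's inequality, $F(0)\ge1/2$.

\emph{For real $p\in[p_1,1]$, where $p_1=800/L$.} Let $\mathcal T'$ be $\mathcal T$ with the noise variance changed from $1$ to $1-\delta^2$. The relative entropy per entry is at most $\delta^4/2$. So Pinsker's inequality gives $\TV{\mathcal T-\mathcal T'}\le\sqrt m\,\delta^2/2\le1/200$. Also $\Gamma_\delta\ge\mathcal T'/4$, because $\Pr[1\le|\eta|\le2]>1/4$.

Suppose that the spike of a block is drawn from $\mathcal T'$. We may regard each other column of the block as drawn from $\mathcal T'$ with probability $p/4$. Even if the set of all columns drawn from $\mathcal T'$ is revealed, the spike is uniform within it. So any rule guesses the true spike with probability at most
\[
\frac1{200}+\E\frac1{1+\mathrm{Bin}(L-1,p/4)}\le\frac1{200}+\frac4{Lp}\le\frac1{100}.
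\]
The blocks are independent, so the optimal guessing probabilities multiply. A union bound over sets of blocks gives $0\le F(p)\le2^k100^{-k/2}=5^{-k}$.

\emph{For complex $p$ with $|p|\le p_0$.} Condition on $\theta$. Set $w_j=0$ at the spikes, and draw the other $w_j$ independently from Lemma~\ref{lem:prior}. This expresses $F(p)$ as an average of integrals $\int f\,d\Gamma_{\theta,w}$. By Lemma~\ref{lem:growth}, $|F(p)|\le2e^M$, where $M=16Q\log m/\sqrt m$.

By \eqref{eq:regime}, $p_1/p_0\le1/16$. So $\omega=\frac4\pi\arctan\sqrt{p_1/p_0}$ is at most $1/3$. Lemma~\ref{lem:harmonic}(c), applied to $\zeta\mapsto F(p_0\zeta)$, gives
\[
-\log2\le\log F(0)\le-(1-\omega)k\log5+\omega(M+\log2).
\]
Therefore $\omega M\ge\frac23k\log5-\frac43\log2\ge k/8$. Since $\omega=O(e^{4\delta\sqrt m}\sqrt{k/d})$, the theorem follows.
\end{proof}

\section{Protocols on Complex Gaussian Inputs}\label{sec:complex}

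We now prove Lemma~\ref{lem:growth}. Fix the public coins, and absorb $\theta$ into the machines' operations so that $\theta=0$. Fix $w\in\mathcal W^d$. For $y\in\R^d$, $\Delta\in\C^d$ and $|\zeta|\le2$, define
\[
w_j(\zeta)=\re w_j+\zeta\sqrt m\,\im w_j,\qquad
\kappa_{\zeta,y,\Delta}=\bigotimes_{j=1}^d\N\big(w_j(\zeta)y_j+\Delta_j,\ 1-w_j(\zeta)^2\big).
\]
The measure $\kappa_{\zeta,y,\Delta}$ is a complex input law for one machine. We have $|w_j(\zeta)|^2\le(b+\frac12)^2\le\frac12$, and $w(\ii/\sqrt m)=w$.

We first bound the protocol by $m^{O(Q)}$ on the disc $|\zeta|\le1$, for most directions $y$. For real $\zeta$ and $\Delta=0$ the input is a probability measure. Interpolating between the two bounds then gains a factor $\sqrt m$ in the exponent. The shift $\Delta$ lets us reach the remaining directions from nearby good ones.

\subsection{A bound for most directions}

Let $\gamma$ be the standard Gaussian measure on $\R^d$.

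\begin{lemma}\label{lem:hermite}
Let $u$ be a measurable map from $\R^d$ into the unit ball of a Hilbert space. There is a function $N\ge0$ with $\E_\gamma N\le2$ such that, for all $y$, $\Delta$ and $|\zeta|\le1$,
\[
\Big\|\int u\,d\kappa_{\zeta,y,\Delta}\Big\|^2\le e^{2\|\Delta\|^2}N(y).
\]
\end{lemma}

\begin{proof}
Expand $u=\sum_\alpha\hat u_\alpha H_\alpha$ in orthonormal Hermite polynomials, so that $\sum_\alpha\|\hat u_\alpha\|^2\le1$. Since every $|w_j(\zeta)|<1$, the density $d\kappa/d\gamma$ lies in $L^2(\gamma)$. So we may integrate term by term. In one dimension,
\[
\int e^{tx-t^2/2}\,d\N(ay+\Delta,1-a^2)(x)=e^{t\Delta}e^{tay-t^2a^2/2}.
\]
Comparing powers of $t$ gives, in multi-index notation,
\[
\int u\,d\kappa_{\zeta,y,\Delta}=\sum_l\frac{(\sqrt2\Delta)^l}{\sqrt{l!}}S_l(y,\zeta),\qquad
S_l(y,\zeta)=\sum_{\alpha\ge l}\hat u_\alpha\sqrt{\binom\alpha l2^{-|l|}}\;w(\zeta)^{\alpha-l}H_{\alpha-l}(y).
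\]
The double series converges absolutely, because $\sup_\alpha|H_\alpha(y)|<\infty$ and $\binom\alpha l\le3^{|l|}(3/2)^{|\alpha-l|}$.

By Cauchy--Schwarz, the squared norm is at most $e^{2\|\Delta\|^2}\sum_l\|S_l(y,\zeta)\|^2$. For $|\zeta|\le2$, orthonormality gives
\[
\E_{y\sim\gamma}\sum_l\|S_l(y,\zeta)\|^2=\sum_\alpha\|\hat u_\alpha\|^2\prod_j\big(\tfrac12+|w_j(\zeta)|^2\big)^{\alpha_j}\le1.
\]
Each $S_l$ is a power series in $\zeta$. By Cauchy--Schwarz again, $\sup_{|\zeta|\le1}\|S_l\|^2$ is at most $4/3$ times the mean of $\|S_l\|^2$ on the circle $|\zeta|=2$. Let $N(y)$ be $4/3$ times the mean of $\sum_l\|S_l\|^2$ on that circle.
\end{proof}

\begin{lemma}\label{lem:good}
There is a set $G\subseteq\R^d$ with $\gamma(G)\ge1/2$ such that, for all $y\in G$, $\Delta\in\C^d$ and $|\zeta|\le1$,
\[
\Big|\int f\,d\kappa_{\zeta,y,\Delta}^{\otimes m}\Big|\le m^{8Q}e^{m\|\Delta\|^2}.
\]
\end{lemma}

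\begin{proof}
We expand the protocol into paths, following Yao and Kremer \cite{Kre95}. A path $\tau$ lists, for every step, the address and the values of the message qubit before and after the step. There are $(4m)^Q$ paths. The steps addressed to machine $i$ form a word $\tau_i$ over four letters.

Let $U_i^{\tau_i}(x_i)$ be the product of the corresponding blocks of $U_i(x_i)$. It is a contraction on the memory of machine $i$, and it is the identity for the empty word. Then
\[
f(x)=\sum_{\tau,\tau'}\Big\langle\phi,\ \Big(E_{\tau,\tau'}\otimes\bigotimes_iU_i^{\tau_i'}(x_i)^\dagger U_i^{\tau_i}(x_i)\Big)\phi\Big\rangle,
\]
where each $E_{\tau,\tau'}$ is a contraction on the coordinator's registers that does not depend on $x$.

For words $a,a'$, put $u_{i,a,a'}(x)=U_i^{a'}(x)^\dagger U_i^a(x)\phi_i$. Since $\phi=\bigotimes_i\phi_i$,
\begin{equation}\label{eq:paths}
\Big|\int f\,d\kappa^{\otimes m}\Big|\le\sum_{\tau,\tau'}\prod_i\Big\|\int u_{i,\tau_i,\tau_i'}\,d\kappa\Big\|.
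\end{equation}
A factor in which both words are empty equals $1$. For the other factors, let $N_{i,a,a'}$ be given by Lemma~\ref{lem:hermite}.

Let $G$ be the set of $y$ such that $N_{i,a,a'}(y)\le(64m)^\ell$ for all $i,a,a'$ with total length $\ell=|a|+|a'|\ge1$. There are $(\ell+1)4^\ell\le8^\ell$ pairs of words of total length $\ell$. By Markov's inequality,
\[
1-\gamma(G)\le\sum_{\ell\ge1}\frac{2m\,8^\ell}{(64m)^\ell}\le\frac27 .
\]
In each term of \eqref{eq:paths} the lengths add up to $2Q$. So for $y\in G$ the sum is at most $(4m)^{2Q}(64m)^Qe^{m\|\Delta\|^2}$. Finally, $2^{10}m^3\le m^8$ because $m\ge4$.
\end{proof}

\subsection{From most directions to all directions}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Fix any $\eta\in\R^d$ and any $y\in G$. Put $r=\|\eta-y\|$ and $\Delta_j=w_j(\eta_j-y_j)$. Then $\|\Delta\|\le br$ and $\|\im\Delta\|\le hr$. The function
\[
g(\zeta)=\int f\,d\kappa_{\zeta,y,\Delta}^{\otimes m}
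\]
is holomorphic for $|\zeta|<2$. At $\zeta=\ii/\sqrt m$, each machine's law is $\bigotimes_j\N(w_j\eta_j,1-w_j^2)$, which does not depend on $y$. Call the value of $g$ at this point $J(\eta)$. By Fubini's theorem, $\int f\,d\Gamma_{0,w}=\E_\gamma J(\eta)$.

For $\zeta\in[-1,1]$ the variances are real and at least $1/2$. So \eqref{eq:norm} and $0\le f\le1$ give $|g(\zeta)|\le e^{mh^2r^2}=e^{r^2/16}$. On the unit circle, Lemma~\ref{lem:good} gives $|g|\le m^{8Q}e^{mb^2r^2}$. We apply Lemma~\ref{lem:harmonic}(b), in which $\omega\le2/\sqrt m$, and obtain
\[
\log|J(\eta)|\le\frac{16Q\log m}{\sqrt m}+\Big(\frac1{16}+2\sqrt m\,b^2\Big)r^2 .
\]
By \eqref{eq:regime}, $2\sqrt m\,b^2\le4\sqrt m(\delta^2+h^2)\le\frac1{25}+\frac18$. So the coefficient of $r^2$ is at most $1/4$. Taking the infimum over $y\in G$ gives
\[
|J(\eta)|\le e^{16Q\log m/\sqrt m}\,e^{\operatorname{dist}(\eta,G)^2/4}.
\]
By Lemma~\ref{lem:maurey}, the last factor has expectation at most $2$.
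\end{proof}

\appendix

\section{Upper Bounds}\label{app:upper}

We prove Theorem~\ref{thm:main}(a). Machine $i$ keeps only the bits $x_{ij}=\mathbf 1\{X_{ij}>0\}$. The column average $\bar x_j=\frac1m\sum_ix_{ij}$ has mean $\Phi(\theta_j)$, where $\Phi$ is the Gaussian distribution function.

A \emph{counting call} is one use of a unitary, or of its inverse, that on input $\ket j$ writes an estimate of $\bar x_j$. The estimate must be within $1/(2\sqrt m)$, except with probability $(md)^{-10}$.

\begin{lemma}\label{lem:calls}
A batch of $P$ parallel counting calls costs $\tilde O(P\sqrt m)$ in the routed model. In the oblivious model it costs $\tilde O(m+P\sqrt m)$, with any inverse polynomial error.
\end{lemma}

\begin{proof}
A routed protocol can query $x_{ij}$ in superposition in $O(\log d)$ steps. It sends $j$ and an answer qubit to machine $i$ and takes them back, as in \cite{BCW98}. Lemma~\ref{lem:bhmt}(a) and a median finish this case.

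An oblivious protocol must contact every machine, so each contact has to be cheap. Suppose that the coordinator holds, in superposition, a vector $z\ge0$ with $\|z\|_1\le T$, and that a machine holds $x\in\{0,1\}^d$. We claim that they can apply the phase $e^{\pm\ii\langle x,z\rangle}$ with error $\eps$ using $O((T+\log\frac1\eps)\log d)$ qubits. This parallels the simulation of fractional queries \cite{CGMSY09}. We obtain it from a geometric phase gate \cite{SM00}.

The coordinator prepares $d$ oscillators in the vacuum. Displacements act on coherent states by $\mathsf D(\beta)\ket\alpha=e^{\ii\im(\beta\bar\alpha)}\ket{\alpha+\beta}$. Let $\mathsf R=(-1)^{\sum_jx_jn_j}$, where $n_j$ counts the photons in mode $j$. It multiplies the amplitude of mode $j$ by $s_j=(-1)^{x_j}$. With $\alpha_j=\sqrt{z_j}/2$, apply in order
\[
\mathsf D(\alpha),\quad\mathsf R,\quad\mathsf D(\ii\alpha),\quad\mathsf R,\quad\mathsf D(-\alpha),\quad\mathsf R,\quad\mathsf D(-\ii\alpha).
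\]
The amplitude of mode $j$ runs through
\[
\alpha_j,\quad s_j\alpha_j,\quad(s_j+\ii)\alpha_j,\quad(1+\ii s_j)\alpha_j,\quad\ii s_j\alpha_j,\quad\ii\alpha_j,\quad0.
\]
The mode acquires the phase $e^{2\ii s_j\alpha_j^2}=e^{\ii z_j/2}e^{-\ii x_jz_j}$, and the coordinator removes the first factor. Replacing $\ii$ by $-\ii$ gives the other sign.

At every stage the total photon number is Poisson with mean at most $T/2$. Up to error $\eps$, we may therefore restrict to $O(T+\log\frac1\eps)$ photons, which also makes the register finite. To apply $\mathsf R$, the coordinator sends the list of occupied modes, with multiplicity, and gets it back. This proves the claim.

Given registers $\ket{j_l,u_l}$ for $l\le P$, with $0\le u_l=O(\sqrt m)$, take $z=\frac1m\sum_lu_le_{j_l}$. Then $T=O(P/\sqrt m)$. Using the claim with every machine applies the phase $\prod_le^{\ii u_l\bar x_{j_l}}$. This is exactly what $P$ parallel phase estimations with accuracy $1/(2\sqrt m)$ require. A median again reduces the failure probability.
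\end{proof}

\paragraph{The protocol.} Put $\tau=\sqrt{\log(ed/k)/m}$. Let $P\ge K_0(k+\log m)$ for a large constant $K_0$. A coordinate \emph{passes} if a counting call returns a value at distance at least $2\tau$ from $1/2$.
\begin{enumerate}
\item Split $[d]$ at random into $2P$ buckets of nearly equal size. In all buckets in parallel, search for a passing coordinate by amplitude amplification, with $O(1+\sqrt{d/P})$ iterations.
\item Repeat Step 1 a total of $O(\log(md))$ times, and collect the coordinates found.
\item For each coordinate $j$ found, estimate $\bar x_j$ and clip the estimate to $[\Phi(-1),\Phi(1)]$. Apply $\Phi^{-1}$ to get $\tilde\theta_j$. Put $\tilde\theta_j=0$ for all other $j$.
\item Output $\hat\theta$, which keeps the $k$ entries of $\tilde\theta$ that are largest in absolute value.
\end{enumerate}
This uses $\tilde O(1+\sqrt{d/P})$ batches of $2P$ calls. Take $P=\Theta(k+\log m)$ in the routed model and $P=\Theta(k+\sqrt m)$ in the oblivious model. Lemma~\ref{lem:calls} then gives the stated costs.

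\paragraph{Correctness.} Let $r_j=|\bar x_j-\Phi(\theta_j)|$. By Hoeffding's inequality, $\Pr[r_j>u]\le2e^{-2mu^2}$. Call $j$ \emph{light} if $|\bar x_j-\frac12|\le\tau$, and \emph{heavy} if $|\bar x_j-\frac12|\ge3\tau$.

The expected number of zero coordinates that are not light is at most $k$. By a Chernoff bound, at most $P$ coordinates are not light, except with probability $1/m$. In that case a given heavy $j$ shares its bucket only with light coordinates with probability at least $1/2$. When it does, Step 1 finds it with constant probability, by Lemma~\ref{lem:bhmt}(b). So, except with probability $O(1/m)$, every heavy coordinate is found and every estimate in Step 3 is accurate. The exceptional event adds $O(k/m)$ to the loss.

Outside that event, $|\tilde\theta_j-\theta_j|=O(\tau+r_j)$ for every $j$, whether or not it was found. Let $S$ be the union of the supports of $\theta$ and $\hat\theta$. Since $\hat\theta$ is a best $k$-sparse approximation to $\tilde\theta_S$,
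\[
\|\hat\theta-\theta\|^2\le4\|(\tilde\theta-\theta)_S\|^2=O\Big(k\tau^2+\sum_j(r_j^2-\tau^2)_+\Big).
\]
The last sum has expectation at most $de^{-2m\tau^2}/m\le k/m$. Hence the loss is $O(k\tau^2)=O(R^*)$. \qed

\section{Multiparty Unique Disjointness}\label{app:udisj}

We prove Theorem~\ref{thm:udisj}. For the upper bound, note that the sets have total size at most $d+m$. So a publicly random player holds $O(d/m)$ elements with probability at least $0.9$. Grover search over those elements, with queries to any other player, costs $O(\sqrt{d/m}\log d)$ qubits \cite{BCW98}.

The lower bound must compare the all-zero and all-one inputs, whose laws are mutually singular. We handle this by applying the unitaries of Lemma~\ref{lem:cutpaste} repeatedly.

\begin{lemma}\label{lem:and}
Suppose that each machine holds one bit. Let $I_t$ be the information cost of message $t$ when machine $i(t)$ has a uniform bit and all other machines have $0$. For every integer $\ell\ge1$, the output laws on the all-zero and all-one inputs satisfy
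\[
\TV{\Pi_{\mathbf 0}-\Pi_{\mathbf 1}}\le m2^{-\ell}+\ell\sum_t\sqrt{2I_t}.
\]
\end{lemma}

\begin{proof}
Run the proof of Lemma~\ref{lem:cutpaste} with $\pi_i$ the point mass at $0$ and $\pi_i'$ uniform. By \eqref{eq:ic}, $\D_t(\pi_i\|\pi_i')\le2I_t$.

Let $P_0,P_1$ project onto the value of machine $i$'s bit. Then $P_0\varphi_i=\psi/\sqrt2$, so \eqref{eq:V} gives $P_0V_i\psi=T\psi$, where $T=\rho_i^z\sigma_i^{-z}/\sqrt2$. The operator $T$ acts outside machine $i$, and it is a contraction because $\rho_i\le2\sigma_i$. It commutes with $P_0V_i$, so $(P_0V_i)^l\psi=T^l\psi$ for all $l$.

Now use, in place of $V_i$, the isometry that applies $V_i$ until the bit becomes $1$, at most $\ell$ times:
\[
W_i=\sum_{l=0}^{\ell-1}\ket l\otimes P_1V_i(P_0V_i)^l+\ket\ell\otimes(P_0V_i)^\ell .
\]
The new counter belongs to machine $i$. Let $\psi'$ be the run of the protocol that starts from $(\bigotimes_iW_i)\psi$. In this run each bit equals $1$ with probability $1-2^{-\ell}$. So its output law is within $m2^{-\ell}$ of $\Pi_{\mathbf 1}$. Local unitaries commute with $P_0$ and $P_1$. As before, they leave $\|\psi'-(\bigotimes_iW_i)\psi\|$ unchanged.

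At message $t$, let $V$ be the version of $V_i$ for which machine $i$ holds $C_t$, and let $V'$ be the other version. The operator $T$ that belongs to $V$ acts on $B_t$, so it commutes with both $V$ and $V'$. Switch the $\ell$ stages of $W_i$ from $V$ to $V'$ one at a time, starting with the last. Each switch changes $W_i\psi$ by $\|(V-V')T^l\psi\|\le\|(V-V')\psi\|$, for some $l$. So the error at each message is at most $\ell$ times the error in Lemma~\ref{lem:cutpaste}. The rest of that proof is unchanged.
\end{proof}

We use the hard distribution of \cite{BJKS04}. Each element $j$ gets an independent uniform owner $O_j\in[m]$. The owner holds $j$ with probability $1/2$, and nobody else holds it.

Fix the owners and the public coins, and form the protocols $\Pi^j$ of Lemma~\ref{lem:sum}. The protocol $\Pi^j$ does not depend on $O_j$. On the all-zero input it runs on disjoint sets, and on the all-one input it runs on uniquely intersecting sets.

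Let $I_t^j$ be the quantity in Lemma~\ref{lem:and} for $\Pi^j$. When $O_j=i(t)$, it coincides with the cost in Lemma~\ref{lem:sum}. Hence $\sum_{j:O_j=i(t)}I_t^j\le2c_t$. Since $I_t^j$ does not depend on $O_j$, averaging over the owners gives $\sum_j\E I_t^j\le2mc_t$.

Take $\ell=\lceil\log_2(6m)\rceil$. Averaging Lemma~\ref{lem:and} over $j$, the owners and the coins, we get
\[
\frac13\le\frac16+\ell\,\E\sum_t\sqrt{\frac{4mc_t}d}\le\frac16+2\ell Q\sqrt{\frac md}.
\]
Thus $Q\ge\sqrt{d/m}/(12\ell)$. \qed

\section{Toolbox}\label{app:tools}

The first lemma collects the Poisson formula for a strip, and the two-constants theorem for a half-disc and for a slit disc; see \cite{GM05}.

\begin{lemma}\label{lem:harmonic}
\begin{enumerate}
\item[(a)] Let $u$ be bounded and continuous on the strip $0\le\re z\le1/2$, harmonic inside, and nonnegative on the boundary. For $0<a<1$,
\[
u(a/2)\ge\int_\R\frac{\sin\pi a}{2(\cosh\pi s+\cos\pi a)}\,u\Big(\frac{1+\ii s}2\Big)\,ds .
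\]
\end{enumerate}
In (b) and (c), $g$ is holomorphic near the closed unit disc, $|g|\le e^{M_1}$ on the unit circle, and $0<r<1$.
\begin{enumerate}
\item[(b)] If $|g|\le e^{M_0}$ on $[-1,1]$, then $\log|g(\ii r)|\le(1-\omega)M_0+\omega M_1$, where $\omega=\frac4\pi\arctan r$.
\item[(c)] If $|g|\le e^{M_0}$ on $[r,1]$, then $\log|g(0)|\le(1-\omega)M_0+\omega M_1$, where $\omega=\frac4\pi\arctan\sqrt r$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Gaussian concentration \cite{Mau91}]\label{lem:maurey}
For every measurable $G\subseteq\R^d$, $\E_{\eta\sim\gamma}\,e^{\operatorname{dist}(\eta,G)^2/4}\le1/\gamma(G)$.
\end{lemma}

\begin{lemma}[Amplitude estimation and amplification \cite{BHMT02}]\label{lem:bhmt}
\begin{enumerate}
\item[(a)] The average of a bit string can be estimated within $\eps$, with probability at least $2/3$, using $O(1/\eps)$ quantum queries.
\item[(b)] Suppose that a unitary algorithm accepts with probability at least $a$. Then $O(1/\sqrt a)$ uses of it and its inverse produce, with constant probability, a sample of its output conditioned on acceptance.
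\end{enumerate}
\end{lemma}

\end{document}
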